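\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\tn}[1]{\lvert\!\lvert\!\lvert#1\rvert\!\rvert\!\rvert}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
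\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\mA}{\mathbb{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{A Short Proof of Consistency of the Sparse\\ High-Dimensional Vector Autoregressive Bootstrap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Adamek, Smeekes and Wilms on the consistency of the vector autoregressive multiplier bootstrap for high-dimensional means. One argument covers both sub-gaussian errors and errors with finitely many moments, and gives a finite-sample bound that implies both of the original rates. The proof uses the same central limit theorem for independent vectors as the original one, and otherwise only textbook inequalities.
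\end{abstract}

\section{Introduction}\label{sec:intro}
We give a short proof of the main result, Theorem 4, of \citet{ASW}, henceforth ASW. It concerns an $N$-dimensional vector autoregressive (VAR) process $\bx_t$ observed over $T$ periods, with $N$ possibly far larger than $T$. The law of $\max_j\lvert T^{-1/2}\sum_{t=1}^Tx_{j,t}\rvert$ is estimated by fitting the VAR, multiplying the residuals by standard normal variables and regenerating the series, and the theorem bounds the error of this estimate.

Gaussian and bootstrap approximations for such maxima go back to \citet{CCK13}. For independent vectors with a non-degenerate covariance matrix, \citet{CCK23} reach the rate $T^{-1/2}$ up to logarithms, building on \citet{FK21}. Non-degeneracy has since been dispensed with by \citet{CCKK26} and \citet{HC26}. Gaussian approximations for time series include \citet{ZW17}, \citet{CCW24} and \citet{JPW26}, and \citet{KKP21} develop a model-based bootstrap for the coefficients of a sparse VAR. We know of no proof of the theorem of ASW other than the original one.

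That proof passes through ten lemmas and three further theorems. It applies the Beveridge--Nelson decomposition to the data and to the bootstrap series, and removes each remainder by a tail bound and an anti-concentration inequality. For the bootstrap series it needs stability of the fitted VAR, summability of the fitted moving average coefficients, and a bound on the largest residual. Most steps are carried out twice, once for each moment assumption. We avoid these steps by means of three observations.
\begin{enumerate}
\item The sample mean is exactly a mean of independent vectors, so no remainder arises.
\item Given the data, the bootstrap mean is exactly Gaussian, so only its covariance matrix has to be controlled.
\item The partial sums of the bootstrap series obey the fitted VAR recursion. Comparing this recursion with the true one controls the covariance matrix through a single inequality, in which the fitted VAR is never inverted.
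\end{enumerate}
The two moment assumptions then differ only in the size of one number, the $L_4$ norm of the largest error.

The devices themselves are familiar. The first is classical for scalar linear processes; see \citet{IL71}, and \citet{J20} for Berry--Esseen bounds. The second is the usual treatment of Gaussian multipliers for independent data \citep{CCK13,CCK23}. The third is a resolvent argument, combined with a comparison to an infeasible bootstrap as in \citet{BCCHK18}. ASW, following \citet{KKP21}, use a related argument for the powers of the companion matrix, whereas we apply it to the bootstrap path. Our one substantial input is Theorem 2.2 of \citet{CCK23}, which concerns independent vectors and is also an input of ASW. No result of ASW is used in the proof.

Section \ref{sec:boot} describes the bootstrap. Section \ref{sec:HDCLT} gives a high-dimensional central limit theorem (HDCLT) for linear processes, and Section \ref{sec:VAR} bounds the error in the bootstrap covariance matrix. Section \ref{sec:consistency} combines the two into a finite-sample bound and deduces the theorem of ASW. Section \ref{sec:lasso} discusses the lasso and Section \ref{sec:conclusion} concludes. The appendices contain the proofs.

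\textit{Notation.} We write $\norm{x}_{L_p}=(\E\abs{x}^p)^{1/p}$ and $\norm{x}_{\psi_2}=\inf\{c>0:\E\exp(x^2/c^2)\leq2\}$. For a vector, $\norm{\cdot}_\infty$ is the largest absolute entry. For a matrix, $\norm{\cdot}_\infty$ is the largest absolute row sum, $\norm{\cdot}_{\max}$ the largest absolute entry and $\Lambda_{\min}$ the smallest eigenvalue. Throughout, $N,T\geq3$, $\ell_N=\log N$, $\ell_T=\log T$ and $\ell_{NT}=\log(NT)$. All sequences indexed by time are zero for $t<1$, and $L$ is the lag operator. The constant $C$ may change between occurrences and depends only on the constants in the assumptions.

\section{Vector Autoregressive Bootstrap}\label{sec:boot}
The data follow the VAR($K$) model
\begin{equation}\label{eq:VAR}
\bx_t=\sum_{k=1}^K\bA_k\bx_{t-k}+\beps_t,\qquad t=1,\dots,T.
\end{equation}
The errors $\beps_t$ are independent with mean zero, and need not be identically distributed. Let $\hat\bA_1,\dots,\hat\bA_K$ and $\hat\beps_1,\dots,\hat\beps_T$ be coefficient estimates and residuals computed from the sample. ASW obtain them by the lasso from demeaned data, but their theorem and ours use only the error bounds in Assumptions \ref{ass:coef} and \ref{ass:res} below. With $\gamma_1,\dots,\gamma_T$ independent $N(0,1)$ variables, independent of the sample, the bootstrap series is
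\begin{equation}\label{eq:boot}
\bx_t^*=\sum_{k=1}^K\hat\bA_k\bx_{t-k}^*+\gamma_t\hat\beps_t,\qquad t=1,\dots,T.
\end{equation}
Let $\P^*$ and $\E^*$ denote probability and expectation given the sample. By \eqref{eq:VAR}, the true errors are constants under $\P^*$. Put $\bS=T^{-1/2}\sum_{t=1}^T\bx_t$ and $\bS^*=T^{-1/2}\sum_{t=1}^T\bx_t^*$. The quantity to be bounded is
\begin{equation*}
D_{N,T}=\sup_{y\in\mathbb{R}}\abs{\P\left(\norm{\bS}_\infty\leq y\right)-\P^*\left(\norm{\bS^*}_\infty\leq y\right)}.
\end{equation*}

\section{HDCLT for Linear Processes}\label{sec:HDCLT}
In this section $\bx_t$ may be any linear process in the errors,
\begin{equation}\label{eq:VMA}
\bx_t=\cB(L)\beps_t=\sum_{k=0}^{t-1}\bB_k\beps_{t-k},\qquad \bB_0=\boldsymbol{I},\qquad b:=\sum_{k=0}^\infty(k+1)\norm{\bB_k}_\infty<\infty.
\end{equation}
Note that $b\geq1$. Let $\cB(1)=\sum_{k\geq0}\bB_k$ and $\bSigma=\cB(1)\bigl(T^{-1}\sum_{t=1}^T\E\beps_t\beps_t'\bigr)\cB(1)'$, and denote the diagonal entries of $\bSigma$ by $\sigma_j^2$. Our five assumptions are those of ASW, with the same numbering.

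\begin{assumption}\label{ass:cov}
$\Lambda_{\min}(\bSigma)\geq1/C$ and $\max_j\sigma_j\leq C$.
\end{assumption}

\begin{assumption}\label{ass:mom}
Either (1) $\max_{j,t}\norm{\epsilon_{j,t}}_{\psi_2}\leq C$, or (2) $\max_{j,t}\norm{\epsilon_{j,t}}_{L_m}\leq C$ for a constant $m\geq4$.
\end{assumption}

In both cases the error variances are bounded. Beyond this, the tails of the errors enter only through
\begin{equation*}
\mu:=\max\Bigl\{1,\bigl\lVert\max_{j,t}\abs{\epsilon_{j,t}}\bigr\rVert_{L_4}\Bigr\},\qquad \delta:=\mu^2\sqrt{\ell_N/T}.
\end{equation*}
The maximal inequality \eqref{eq:max} below in the first case, and bounding a maximum of $m$th powers by their sum in the second, give
\begin{equation}\label{eq:mu}
\mu^2\leq C\ell_{NT}\ \text{ under Assumption \ref{ass:mom}.1},\qquad \mu^2\leq C(NT)^{2/m}\ \text{ under Assumption \ref{ass:mom}.2}.
\end{equation}

Changing the order of summation in \eqref{eq:VMA} shows that
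\begin{equation}\label{eq:exact}
\bS=\frac{1}{\sqrt T}\sum_{t=1}^T\by_t,\qquad\text{where}\quad \by_t=\bG_{T-t}\beps_t,\quad \bG_s=\sum_{k=0}^s\bB_k.
\end{equation}
The $\by_t$ are independent, so a central limit theorem for independent vectors applies to $\bS$ itself. For a random vector $\bW$, and $\bz\sim N(\bzero,\bSigma)$, write
\begin{equation*}
d(\bW)=\sup_{y\in\mathbb{R}}\abs{\P\left(\norm{\bW}_\infty\leq y\right)-\P\left(\norm{\bz}_\infty\leq y\right)}.
\end{equation*}

\begin{theorem}[Gaussian approximation]\label{thm:clt}
Under Assumptions \ref{ass:cov} and \ref{ass:mom}, the process \eqref{eq:VMA} satisfies
\begin{equation*}
\norm{\E\bS\bS'-\bSigma}_{\max}\leq2b^2\delta\qquad\text{and}\qquad d(\bS)\leq C\ell_N\ell_T\,b^2\delta.
\end{equation*}
\end{theorem}

\section{Application to VAR Models}\label{sec:VAR}
Let $\mA$ be the companion matrix of \eqref{eq:VAR}, with first block row $(\bA_1,\dots,\bA_K)$, identity blocks on the subdiagonal and zeros elsewhere. Define $\hat\mA$ in the same way from the estimates. The VAR has the form \eqref{eq:VMA}, with $\bB_k$ the upper left $N\times N$ block of $\mA^k$.

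\begin{assumption}\label{ass:stable}
$\norm{\mA^k}_\infty\leq\psi_N\theta^k$ for all $k\geq0$, where $1\leq\psi_N<\infty$, and $\theta\in(0,1)$ is bounded away from one.
\end{assumption}

\begin{assumption}\label{ass:coef}
The event $\cP=\{\lVert\hat\mA-\mA\rVert_\infty\leq\xi_{N,T}\}$ has probability tending to one, and $\psi_N\xi_{N,T}\leq\bar C(1-\theta)^2$ for a constant $\bar C\in(0,1)$.
\end{assumption}

\begin{assumption}\label{ass:res}
The event $\cQ=\{\max_jT^{-1}\sum_{t=1}^T(\hat\epsilon_{j,t}-\epsilon_{j,t})^2\leq\phi_{N,T}\}$ has probability tending to one.
\end{assumption}

We drop the subscripts on $\psi$, $\xi$ and $\phi$. Since $\sum_{k\geq0}(k+1)\theta^k=(1-\theta)^{-2}$, Assumptions \ref{ass:stable} and \ref{ass:coef} give
\begin{equation}\label{eq:b}
b\leq\psi/(1-\theta)^2\leq C\psi\qquad\text{and}\qquad b\xi\leq\bar C<1.
\end{equation}
For $\alpha\in(0,1)$, define the rate
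\begin{equation*}
r_\alpha:=b^2\delta/\alpha+b^2\xi+b\sqrt\phi.
\end{equation*}
Its terms account for sampling error, for the estimated coefficients and for the residuals, respectively. The next result is the main step. It concerns the exact conditional covariance matrix $\bSigma^*:=\E^*\bS^*\bS^{*\prime}$, which exists whether or not the fitted VAR is stable.

\begin{theorem}[Bootstrap covariance]\label{thm:cov}
Let Assumptions \ref{ass:cov}--\ref{ass:res} hold, and let $\alpha\in(0,1)$ satisfy $r_\alpha\leq1$. There is an event $\cR$ with $\P(\cR)\geq1-\alpha$ such that $\norm{\bSigma^*-\bSigma}_{\max}\leq Cr_\alpha$ on $\cP\cap\cQ\cap\cR$.
\end{theorem}

\section{Bootstrap Consistency}\label{sec:consistency}
Given the sample, $\bS^*$ is $N(\bzero,\bSigma^*)$. Theorems \ref{thm:clt} and \ref{thm:cov} therefore lead to the following bound.

\begin{theorem}[Finite-sample bound]\label{thm:main}
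Let Assumptions \ref{ass:cov}--\ref{ass:res} hold and let $\alpha\in(0,1)$. With probability at least $\P(\cP\cap\cQ)-\alpha$,
\begin{equation*}
D_{N,T}\leq C\ell_N\ell_T\,r_\alpha\leq C\ell_N\ell_T\left(\frac{\psi^2\mu^2}{\alpha}\sqrt{\frac{\ell_N}{T}}+\psi^2\xi+\psi\sqrt\phi\right).
\end{equation*}
\end{theorem}

The theorem of ASW follows by inserting \eqref{eq:mu} and choosing $\alpha$. We state it in full, with the abbreviations
\begin{equation*}
h_1=\sqrt{T\phi}+\ell_T\sqrt{\ell_N},\qquad h_2=\sqrt{T\phi}+(NT)^{1/m}.
\end{equation*}

\begin{theorem}[ASW, Theorem 4]\label{thm:ASW}
Let Assumptions \ref{ass:cov}--\ref{ass:res} hold, and let $\eta_T\in(0,1)$ be any sequence tending to zero. The following bounds hold with probability tending to one as $N,T\to\infty$. Under Assumption \ref{ass:mom}.1,
\begin{equation*}
D_{N,T}\leq C\Biggl\{\psi^2\Biggl[\frac{\ell_N^3}{\sqrt T}+\ell_N\ell_T\left(\ell_N\sqrt\phi+\frac{\ell_N}{\sqrt T}+\xi\psi\right)+h_1^2\left(\frac{\ell_N^{3/2}\ell_T}{\sqrt T}+\frac{\ell_N^2\ell_T^2}{T}\right)\Biggr]+\frac{1}{\ell_N}\Biggr\}.
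\end{equation*}
Under Assumption \ref{ass:mom}.2,
\begin{align*}
D_{N,T}\leq C\eta_T^{-1}\Biggl\{&\frac{\psi^4N^{4/m}\ell_N^2\ell_T}{T^{\frac{m-2}{m}}}+\psi^{\frac{2m}{m-2}}\frac{\bigl(N^2\ell_N^{(3m-8)/2}\ell_T\ell_{NT}\bigr)^{\frac1{m-2}}}{\sqrt T}\\
&+\psi^2\Biggl[\ell_N\ell_T\left(\frac{N^{4/m}}{T^{3/4}}+\xi\psi\right)+h_2^2\,\frac{\ell_N^{3/2}\bigl(\ell_T+(\psi h_2)^{\frac1{m-1}}\bigr)}{\sqrt T}\Biggr]\\
&+\left(\frac{\psi\sqrt{\ell_N}}{\sqrt T}\right)^{\frac m{m+1}}\left[N^{\frac2{m+1}}+N^{\frac1{m+1}}h_2^{\frac m{m+1}}\right]\Biggr\}.
\end{align*}
\end{theorem}

The proof shows that two terms of each bound suffice. Theorem \ref{thm:main} is sharper still: it has $\psi^2\xi$ in place of $\psi^3\xi$, and it has no term in $\sqrt T\phi$.

\begin{remark}
The term $N^{4/m}/T^{3/4}$ comes from Lemma A.7 of ASW, which bounds the deviation of the sample covariance matrix of the errors by $\eta_T^{-1}N^{4/m}T^{-3/4}$. That bound cannot hold when $N$ and $\eta_T^{-1}$ grow slowly, because for i.i.d.\ standard normal errors a single entry already fluctuates at order $T^{-1/2}$. We use Lemma \ref{lem:conc} instead, and Theorem \ref{thm:ASW} holds as they state it.
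\end{remark}

\section{Bootstrap Consistency for the Lasso}\label{sec:lasso}
An estimator enters Theorem \ref{thm:main} only through $\xi$ and $\phi$. Letting $\alpha\to0$ slowly enough and using \eqref{eq:mu} gives the following conditions.

\begin{corollary}\label{cor}
Let Assumptions \ref{ass:cov}--\ref{ass:res} hold with $\psi\leq C$ and $\ell_N\ell_T(\xi+\sqrt\phi)\to0$. Then $D_{N,T}\to0$ in probability, provided that $\ell_{NT}\ell_N^{3/2}\ell_T=o(\sqrt T)$ under Assumption \ref{ass:mom}.1, or that $(NT)^{2/m}\ell_N^{3/2}\ell_T=o(\sqrt T)$ under Assumption \ref{ass:mom}.2.
\end{corollary}

As an example, take the setting of Corollary 2 of ASW, with Gaussian errors, $\ell_N$ of order $T^a$, and at most $CT^s$ nonzero coefficients per equation. The lasso rates given there are $\xi=C\ell_T^{5/2}T^{(5a+2s-1)/2}$ and $\phi=C\ell_T^5T^{5a+s-1}$. With these rates, Corollary \ref{cor} gives consistency when $7a+2s<1$, where ASW require $13a+2s<1$.

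\section{Conclusion}\label{sec:conclusion}
Consistency of the VAR multiplier bootstrap follows from the central limit theorem for independent vectors and one perturbation inequality for the VAR recursion. The argument is the same under both moment assumptions and improves the original bounds. Normality of the multipliers is used only in the proof of Theorem \ref{thm:main}. Theorem \ref{thm:cov} holds for any uncorrelated multipliers with mean zero and variance one, so it may also be useful for other wild bootstrap schemes.

\appendix
\numberwithin{equation}{section}

\section{Preliminary Lemmas}
In this appendix, $\bX_1,\dots,\bX_n$ are independent mean-zero vectors in $\mathbb{R}^N$ with $n\geq3$, and
\begin{equation*}
\bW=\frac1{\sqrt n}\sum_{i=1}^n\bX_i,\qquad \cM=\bigl\lVert\max_i\norm{\bX_i}_\infty\bigr\rVert_{L_4}<\infty.
\end{equation*}
We use three textbook facts \citep[Lemmas 2.2.2, 2.2.7 and 2.3.6]{VW96}. For any $p\geq2$ random variables $\zeta_i$,
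\begin{equation}\label{eq:max}
\bigl\lVert\max_{i\leq p}\abs{\zeta_i}\bigr\rVert_{L_4}\leq C\sqrt{\log p}\,\max_{i\leq p}\norm{\zeta_i}_{\psi_2}.
\end{equation}
For independent uniform signs $s_i$ and constants $a_i$, Hoeffding's inequality gives $\norm{\sum_is_ia_i}_{\psi_2}\leq C(\sum_ia_i^2)^{1/2}$. For independent random matrices $\bM_i$, independent of the signs, the symmetrization inequality is $\E\norm{\sum_i(\bM_i-\E\bM_i)}_{\max}\leq2\E\norm{\sum_is_i\bM_i}_{\max}$.

The first lemma is quoted from the literature, and the second is the form in which we use it. Neither requires $\E\bW\bW'$ to be invertible. The third is a standard inequality of Nemirovski type.

\begin{lemma}[{\citealp[Theorem 2.2]{CCK23}}]\label{lem:CCK}
Let $\bR$ be a correlation matrix with smallest eigenvalue $\lambda>0$, and let $\boldsymbol{Z}\sim N(\bzero,\bR)$. Put
\begin{gather*}
\Delta_0=\frac{\ell_N}{\lambda}\norm{\E\bW\bW'-\bR}_{\max},\qquad \Delta_1=\frac{\ell_N^2}{n^2\lambda^2}\max_j\sum_{i=1}^n\E X_{j,i}^4,\\
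M(u)=\max_i\E\left[\norm{\bX_i}_\infty^4\mathbf{1}\{\norm{\bX_i}_\infty>u\}\right].
\end{gather*}
For every $u>0$ and every rectangle $H=\prod_j(a_j,c_j]$, the difference $\abs{\P(\bW\in H)-\P(\boldsymbol{Z}\in H)}$ is at most a universal constant times
\begin{equation*}
\log n\left(\Delta_0+\sqrt{\Delta_1\ell_N}+\frac{\cM^2\ell_N^2}{n\lambda}\right)+\sqrt{\frac{\ell_N^2\log n\,\log(Nn)\,M(u)}{n\lambda^2}}+\frac{u\,\ell_N^{3/2}}{\sqrt{n\lambda}}.
\end{equation*}
\end{lemma}

\begin{lemma}\label{lem:clt}
If Assumption \ref{ass:cov} holds and $n\geq\ell_N$, then
\begin{equation*}
d(\bW)\leq C\ell_N\log n\left(\norm{\E\bW\bW'-\bSigma}_{\max}+\cM^2\sqrt{\ell_N/n}\right).
\end{equation*}
\end{lemma}

\begin{lemma}\label{lem:conc}
$\E\norm{n^{-1}\sum_{i=1}^n(\bX_i\bX_i'-\E\bX_i\bX_i')}_{\max}\leq C\cM^2\sqrt{\ell_N/n}$.
\end{lemma}

\section{Proofs}
\begin{proof}[\textbf{Proof of Lemma \ref{lem:clt}}]
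Divide coordinate $j$ by $\sigma_j\in[1/C,C]$. This changes $\cM$ and $\norm{\E\bW\bW'-\bSigma}_{\max}$ by at most constant factors. It turns $\bSigma$ into a correlation matrix with $\lambda\geq\Lambda_{\min}(\bSigma)/\max_j\sigma_j^2\geq1/C$, and cubes into closed rectangles, which are decreasing limits of half-open ones. In Lemma \ref{lem:CCK}, use
\begin{equation*}
\Delta_1\leq C\ell_N^2\cM^4/n,\qquad M(u)\leq\cM^4,\qquad \log(Nn)\leq2\ell_N\log n,\qquad \ell_N/n\leq\sqrt{\ell_N/n},
\end{equation*}
and let $u\to0$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:conc}}]
By symmetrization, the left side is at most $2\E\norm{n^{-1}\sum_is_i\bX_i\bX_i'}_{\max}$. Given the $\bX_i$, each of the $N^2$ entries of this matrix has $\psi_2$ norm at most $Cn^{-1/2}\max_i\norm{\bX_i}_\infty^2$, by Hoeffding's inequality. Apply \eqref{eq:max} conditionally, and then take expectations.
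\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:clt}}]
The weights in \eqref{eq:exact} satisfy
\begin{equation*}
\norm{\bG_s}_\infty\leq b,\qquad\norm{\cB(1)}_\infty\leq b,\qquad\sum_{s=0}^\infty\norm{\bG_s-\cB(1)}_\infty\leq\sum_{k=1}^\infty k\norm{\bB_k}_\infty\leq b.
\end{equation*}
Write $\bV_t=\E\beps_t\beps_t'$, so that $\norm{\bV_t}_{\max}\leq\mu^2$. By independence,
\begin{equation*}
\E\bS\bS'-\bSigma=\frac1T\sum_{t=1}^T\Bigl[\bigl(\bG_{T-t}-\cB(1)\bigr)\bV_t\bG_{T-t}'+\cB(1)\bV_t\bigl(\bG_{T-t}-\cB(1)\bigr)'\Bigr].
\end{equation*}
Since $\norm{\bM_1\bV\bM_2'}_{\max}\leq\norm{\bM_1}_\infty\norm{\bV}_{\max}\norm{\bM_2}_\infty$ for any matrices, every entry is at most $2b^2\mu^2/T\leq2b^2\delta$ in absolute value. This is the first claim. The second is trivial if $\ell_N>T$, as then $\delta>1$. Otherwise, apply Lemma \ref{lem:clt} to $\by_1,\dots,\by_T$, for which $\cM\leq b\mu$.
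\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:cov}}]
Write $r=r_\alpha$. Apply Lemma \ref{lem:conc} to the $\by_t$ and to the $b\beps_t$, both of which have $\cM\leq b\mu$. By Markov's inequality, there is an event $\cR$ of probability at least $1-\alpha$ on which
\begin{equation*}
\norm{\frac1T\sum_{t=1}^T(\by_t\by_t'-\E\by_t\by_t')}_{\max}+b^2\norm{\frac1T\sum_{t=1}^T(\beps_t\beps_t'-\E\beps_t\beps_t')}_{\max}\leq\frac{Cb^2\delta}{\alpha}\leq Cr.
\end{equation*}
Recall that $T^{-1}\sum_t\E\by_t\by_t'=\E\bS\bS'$, that the error variances are bounded, and that $r\leq1\leq b$. With the first claim of Theorem \ref{thm:clt}, we obtain on $\cR$
\begin{equation}\label{eq:R}
\norm{\frac1T\sum_{t=1}^T\by_t\by_t'-\bSigma}_{\max}\leq Cr\qquad\text{and}\qquad\max_j\frac1T\sum_{t=1}^T\epsilon_{j,t}^2\leq C.
\end{equation}

Now fix a sample in $\cP\cap\cQ\cap\cR$. For $t\leq T$, define the partial sums
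\begin{equation*}
\bv_t=\frac1{\sqrt T}\sum_{s=1}^t\bx_s^*,\qquad\hat\be_t=\frac1{\sqrt T}\sum_{s=1}^t\gamma_s\hat\beps_s,\qquad\be_t=\frac1{\sqrt T}\sum_{s=1}^t\gamma_s\beps_s,
\end{equation*}
and let $\bw=\cB(L)\be$. Then $\bv_T=\bS^*$, and $\bw_T=T^{-1/2}\sum_t\gamma_t\by_t$ by the rearrangement that gave \eqref{eq:exact}. Thus $\bw_T$ is the bootstrap statistic computed with the true coefficients and errors. Summing \eqref{eq:boot} over time gives $\bv_t=\sum_k\hat\bA_k\bv_{t-k}+\hat\be_t$, while $\bw_t=\sum_k\bA_k\bw_{t-k}+\be_t$ by definition. Subtracting, and solving the recursion with the true coefficients, yields
\begin{equation}\label{eq:key}
\bv-\bw=\cB(L)\left[\hat\be-\be+\sum_{k=1}^K(\hat\bA_k-\bA_k)L^k\bv\right].
\end{equation}

We measure a sequence $\bu=(\bu_1,\dots,\bu_T)$ of random vectors by the norm $\tn{\bu}=\max_{j,t}(\E^*u_{j,t}^2)^{1/2}$. It is finite for all the sequences above, which are linear in $\gamma_1,\dots,\gamma_T$. By Minkowski's inequality, $\cB(L)$ has operator norm at most $b$. Likewise $\sum_k(\hat\bA_k-\bA_k)L^k$ has operator norm at most the largest absolute row sum of $(\hat\bA_1-\bA_1,\dots,\hat\bA_K-\bA_K)$, which is $\lVert\hat\mA-\mA\rVert_\infty\leq\xi$. As the $\gamma_t$ are orthonormal, the definition of $\cQ$ and \eqref{eq:R} give
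\begin{equation*}
\tn{\hat\be-\be}\leq\sqrt\phi,\qquad\tn{\bw}\leq b\,\tn{\be}\leq Cb.
\end{equation*}
Hence, by \eqref{eq:key} and \eqref{eq:b},
\begin{equation*}
\tn{\bv-\bw}\leq b\sqrt\phi+b\xi\bigl(\tn{\bw}+\tn{\bv-\bw}\bigr)\leq b\sqrt\phi+Cb^2\xi+\bar C\,\tn{\bv-\bw}.
\end{equation*}
Since $\bar C<1$, it follows that $\tn{\bv-\bw}\leq Cr$.

Finally, $\E^*\bw_T\bw_T'=T^{-1}\sum_t\by_t\by_t'$ is within $Cr$ of $\bSigma$ in every entry, by \eqref{eq:R}. By Assumption \ref{ass:cov} and $r\leq1$, the coordinates of $\bw_T$, and hence those of $\bv_T$, have conditional variances at most $C$. The Cauchy--Schwarz inequality then gives, for all $i,j$,
\begin{equation*}
\abs{\E^*v_{i,T}v_{j,T}-\E^*w_{i,T}w_{j,T}}\leq\E^*\abs{(v_{i,T}-w_{i,T})v_{j,T}}+\E^*\abs{w_{i,T}(v_{j,T}-w_{j,T})}\leq Cr.
\end{equation*}
As $\bSigma^*=\E^*\bv_T\bv_T'$, the theorem follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
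The second inequality follows from \eqref{eq:b}. For the first, we may assume $r_\alpha\leq1$, because $D_{N,T}\leq1$. Then $\sqrt{\ell_N/T}\leq r_\alpha\leq1$. Fix a sample in the event $\cP\cap\cQ\cap\cR$ of Theorem \ref{thm:cov}, which has probability at least $\P(\cP\cap\cQ)-\alpha$.

Being linear in the multipliers, $\bS^*$ is $N(\bzero,\bSigma^*)$ under $\P^*$. For any $n$, it therefore has the law of $\bW=n^{-1/2}\sum_{i=1}^n\bX_i$ with independent $\bX_i\sim N(\bzero,\bSigma^*)$. Take $n=T^3$. The diagonal of $\bSigma^*$ is bounded by $C$, so \eqref{eq:max} gives $\cM^2\leq C\log(Nn)\leq CT$. Hence $\cM^2\sqrt{\ell_N/n}\leq C\sqrt{\ell_N/T}\leq Cr_\alpha$, and Lemma \ref{lem:clt} and Theorem \ref{thm:cov} give $d(\bW)\leq C\ell_N\ell_Tr_\alpha$.\footnote{The Gaussian comparison inequality in Theorem 1.1 of \citet{FK21} gives this step directly. We derive it from Lemma \ref{lem:clt} to avoid a second external result.} Since $D_{N,T}\leq d(\bS)+d(\bW)$, Theorem \ref{thm:clt} completes the proof.
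\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:ASW}}]
Under Assumption \ref{ass:mom}.1, take $\alpha=1/\ell_T$. By \eqref{eq:mu} and $\ell_{NT}\leq2\ell_N\ell_T$, we have $\mu^2/\alpha\leq C\ell_N\ell_T^2\leq Ch_1^2$. Under Assumption \ref{ass:mom}.2, take $\alpha=\eta_T$, so that $\mu^2/\alpha\leq C\eta_T^{-1}h_2^2$. In both cases $\P(\cP\cap\cQ)-\alpha\to1$, and
\begin{equation*}
2\sqrt\phi\leq(T\phi+1)/\sqrt T\leq h_i^2/\sqrt T,\qquad i=1,2.
\end{equation*}
Theorem \ref{thm:main} and $\psi\geq1$ therefore give, with probability tending to one,
\begin{equation*}
D_{N,T}\leq C\psi^2\left[\ell_N\ell_T\xi\psi+h_1^2\frac{\ell_N^{3/2}\ell_T}{\sqrt T}\right]\qquad\text{and}\qquad D_{N,T}\leq C\eta_T^{-1}\psi^2\left[\ell_N\ell_T\xi\psi+h_2^2\frac{\ell_N^{3/2}\ell_T}{\sqrt T}\right],
\end{equation*}
respectively. These terms appear in the stated bounds, whose other terms are all nonnegative.
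\end{proof}

\end{document}
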